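# A Short Proof of the Finite-Time Regret Bound for Minimum Variance Control of ARX Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The PIECE algorithm of Singh, Mete, Kar and Kumar [1] regulates an unknown autoregressive system with exogenous inputs (ARX) by combining certainty equivalence, occasional probing and input clipping. Their main theorem states that, under bounded noise, its regret is with high probability at most $(1+\epsilon)\sigma^2(p+q-1)\log T+O(\sqrt{\log T})$. We give a short, self-contained proof of this theorem for the same algorithm, noise model and leading constant. The bound holds simultaneously for all $T$ and $\epsilon$, and for every warm-up length. The main simplification is in the excitation bound, which we obtain by solving the system equation for the noise over $\max\{p,q\}$ steps and taking covariances. The only concentration tool is the scalar Hoeffding inequality for martingales.

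## 1 Introduction

An adaptive controller must learn a system while regulating it. A classical test case is the ARX system

$$y_t=a_1y_{t-1}+\dots+a_py_{t-p}+b_1u_{t-1}+\dots+b_qu_{t-q}+w_t,\qquad t\ge1,\tag{1}$$

with output $y_t$, input $u_t$ and noise $w_t$. When the coefficients are known, the minimum variance controller cancels every term except the noise. When they are unknown, the self-tuning regulator [3] uses estimates in their place, and the cost of learning is the regret $\sum_{t\le T}(y_t-w_t)^2$.

Lai and Wei [4, 5] showed that occasional probing achieves the asymptotically optimal regret $\sigma^2(p+q-1)\log T$. Singh, Mete, Kar and Kumar [1] gave a finite-time counterpart for a variant called PIECE; see [2] for the conference version. Their proof develops a finite-time theory of random projections and bounds several martingale transforms separately. We show that neither is needed.

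### 1.1 Our contributions

We reprove the main theorem of [1], its Theorem 4.1, with three simplifications.

1. **Excitation.** On a block of probing inputs, the noise and the probes are an affine function of the outputs and inputs. Its linear part has norm at most $1+\|\theta^\star\|_1$, where $\theta^\star$ is the coefficient vector. This immediately bounds the conditional covariance of the regressor from below (Lemma D.1). Together with Azuma's inequality, it replaces the projection theory of [1, Appendix E] and the self-normalized bound on the estimation error.
2. **Regret.** We split the increment of the least-squares potential only once, into its conditional mean and a remainder. The mean carries the sharp constant, and one martingale bound handles the whole remainder.
3. **Clipping.** One induction shows that clipping eventually stops. It uses one condition on the clipping threshold and one on the episode length.

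The extension to sub-Gaussian noise in [1] concerns a differently tuned algorithm and is not treated here.

### 1.2 Related Work

The quadratic potential and the log-determinant estimate that we use are due to Lai and Wei [4, 5, 6]. The projection method adapted in [1] comes from [7]. We take two ideas from [1]: a probing episode resets the state, and the diagnostic check lets a prediction error dominate the regret.

The closest later work is that of Madhusudanarao and Singh [8] on systems with change points. Their least-squares analysis already contains the domination inequality in the form used here (the last claim of Lemma C.1). It also absorbs a martingale term into the negative drift by a time-uniform bound, as we do. Their algorithm explores in contiguous blocks whose length depends on the horizon. They assume i.i.d. noise and a feasibility or slack condition on clipping, and obtain $O(\log T)$ regret without the sharp constant. Their result therefore does not give the theorem of [1].

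Almost sure asymptotic logarithm laws for regulators without probing are proved in [9, 10]. Bounding a Gram matrix block by block is standard in system identification [11, 12], and our excitation argument is an elementary instance of that approach.

### 1.3 Organization of the Paper

Sections 2 and 3 give the model and the algorithm. Section 4 states the results and outlines their proofs, and Section 5 concludes. The complete proofs are in Appendices A–D, whose logical order is D, B, C, A. Appendix E checks that the tuning of [1] is covered, and Appendix F states the concentration inequality.

### 1.4 Notation

A prime denotes transposition, $\|\cdot\|$ is the Euclidean or operator norm, and $e_1$ is the first coordinate vector. The symbol $\succeq$ denotes the positive semidefinite order. The constants $C,C_2,C_3,C_4$ depend only on the quantities $p,q,\theta^\star,C_1,\rho,\|Y_0\|,c_1,\sigma,\sigma_e,B_w,B_u,B_2$ introduced below. They do not depend on $\epsilon,\delta,T,H,H_1$. The value of $C$ may change between occurrences.

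## 2 System Model

Let $p,q\ge1$, $a=(a_1,\dots,a_p)'$, $b=(b_1,\dots,b_q)'$ and $\theta^\star=(a',b')'$. Define

$$Y_t=(y_t,\dots,y_{t-p+1})',\qquad U_t=(u_t,\dots,u_{t-q+2})',$$

$$\phi_t=(Y_t',u_t,U_{t-1}')',\qquad \psi_t=(Y_t',U_{t-1}')'.$$

The vector $U_t$ is empty if $q=1$.

**Assumption 1.** We have $b_1\neq0$, and all zeros of $s^p-a_1s^{p-1}-\dots-a_p$ and of $b_1s^{q-1}+\dots+b_q$ lie in the open unit disk.

With $\lambda=-(a_1,\dots,a_p,b_2,\dots,b_q)'/b_1$, equation (1) becomes

$$y_{t+1}=\phi_t'\theta^\star+w_{t+1}=b_1(u_t-\lambda'\psi_t)+w_{t+1}.\tag{2}$$

Let $A$ and $B$ be the companion matrices with first rows $a'$ and $-(b_2,\dots,b_q)/b_1$. Fix $C_1\ge1$ and $\rho\in(0,1)$ such that $\|A^n\|,\|B^n\|\le C_1\rho^n$ for all $n\ge0$. Put

$$G=\frac{C_1}{1-\rho},\qquad M=G(1+\|b\|_1),\qquad m=\max\{p,q\}.$$

### Regret and noise

The regret is

$$\mathcal R_T=\sum_{t=0}^{T-1}x_t^2,\qquad x_t:=y_{t+1}-w_{t+1}=b_1(u_t-\lambda'\psi_t).$$

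**Assumption 2.** The noise is a martingale difference sequence. Almost surely, $|w_t|\le B_w$ and the conditional variances lie in $[c_1,\sigma^2]$, where $c_1>0$.

The values $y_t,u_t$ for $t\le0$ are deterministic. All inputs, including these initial ones, are bounded in magnitude by the clipping threshold $B_u\ge B_w$.

Suppose that $c\ge B_w$ and $|u_r|\le c$ for $s-q<r<t$. Iterating $Y_t=AY_{t-1}+e_1(w_t+\sum_jb_ju_{t-j})$ gives

$$\|Y_t\|\le C_1\rho^{t-s}\|Y_s\|+Mc.\tag{3}$$

Taking $s=0$ and $c=B_u$, we obtain for all $t\ge0$

$$\|Y_t\|\le C_1\|Y_0\|+MB_u,\qquad \|\psi_t\|,\ \|\phi_t\|,\ |x_t|\le K:=C_1\|Y_0\|+(M+q)B_u.\tag{4}$$

## 3 The PIECE Algorithm

***Exploration.*** The probes $v_t$ are i.i.d. and independent of the noise, with mean zero, variance $\sigma_e^2>0$ and $|v_t|\le B_w$. The algorithm applies $u_t=v_t$ on the set

$$\mathcal I=\{1,\dots,\tau\}\cup\bigcup_{i\ge2}\{n_i+1,\dots,n_i+H\},\qquad n_i=\lceil e^{i^2}\rceil.$$

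The warm-up ends at $\tau$, the first time $t\ge H_1$ at which the estimate $\tilde\theta_t$ below is defined. Let $N_t=|\mathcal I\cap[1,t]|$.

***Estimates.*** The exploratory samples give

$$V_t=\sum_{s\in\mathcal I,\,s\le t}\phi_s\phi_s',\qquad \theta_t=V_t^{-1}\sum_{s\in\mathcal I,\,s\le t}\phi_sy_{s+1}.$$

Let $\tilde\theta_t$ be the most recent $\theta_s$, $s\le t$, that exists and has a nonzero $b_1$-entry. Call this entry $\tilde b_{1,t}$, and form $\tilde\lambda_t$ from $\tilde\theta_t$ as $\lambda$ is formed from $\theta^\star$.

A second estimate of $\lambda$ uses all samples. Let $P_t^{-1}=\sum_{s=1}^t\psi_s\psi_s'$ and $\lambda_\tau=\tilde\lambda_\tau$. For $t>\tau$, set

$$\lambda_t=\lambda_{t-1}+P_t\psi_t\Big(u_t-\frac{y_{t+1}}{\tilde b_{1,t-1}}-\lambda_{t-1}'\psi_t\Big).\tag{5}$$

***Exploitation.*** Fix $B_2>0$ and let $\kappa(n)=B_2(\log n)/\sqrt n$. For $t\notin\mathcal I$, a diagnostic check selects

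$$z_t=\begin{cases}\lambda_{t-1}'\psi_t&\text{if }|(\lambda_{t-1}-\tilde\lambda_{t-1})'\psi_t|\le\kappa(N_t)\|\psi_t\|,\\ \tilde\lambda_{t-1}'\psi_t&\text{otherwise.}\end{cases}\tag{6}$$

***Clipping.*** The applied input $u_t$ is the point of $[-B_u,B_u]$ nearest to $z_t$. We require only that

$$B_u\ge MB_w\Big(q+\frac{2G\|a\|_1}{|b_1|}\Big),\tag{7}$$

$$H\ge m\quad\text{and}\quad C_1\rho^{H-q+1}\big(C_1\|Y_0\|+MB_u\big)\le MB_w.\tag{8}$$

In [1], $B_u$ and $H$ are computed from a known compact set $\Theta\ni\theta^\star$. Appendix E shows that those values satisfy (7) and (8).

**Remark.** Equation (15) of [1] prints the quotient in (5) as a product. Its analysis uses the quotient, as (2) requires. The initial value $\lambda_\tau$ is left implicit in [1]; our proof of (9) works for any finite data-dependent choice.

We use the filtration $\mathcal F_t=\sigma(w_s,v_s:s\le t)$, to which $y_t$ and $u_t$ are adapted. Assumption 2 holds for this filtration by the tower property and the independence of the probes.

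## 4 Regret Analysis

Assumptions 1 and 2 and conditions (7) and (8) are in force throughout. The integer $H_1\ge1$ is arbitrary.

**Theorem 4.1.** *For each $\delta\in(0,1)$, there is an event of probability at least $1-3\delta$ on which, for all $\epsilon>0$ and all $T\ge1$,*

$$\mathcal R_T\le(1+\epsilon)\sigma^2(p+q-1)\log T+2K^2H\sqrt{\log T}+L_2(\epsilon,\delta).\tag{9}$$

*Here $L_2(\epsilon,\delta)$ is finite, nonrandom and independent of $T$. Moreover, one can take $L_2(\epsilon,\delta)\le CH_1$ if $\epsilon\le1$ and*

$$H_1\ge H+\frac C{\epsilon^2}\log\frac3{\epsilon\delta}+\exp\Big(C\sqrt{\log(3/\delta)}\Big).\tag{10}$$

*Outline of Proof.* After a deterministic burn-in, the input is never clipped, and the regret at an exploitation step is at most the squared prediction error of (5). The least-squares potential of (5) falls, in conditional mean, by almost that squared error, and rises by about $\sigma^2\psi_t'P_t\psi_t$. These rises sum to at most $\sigma^2(p+q-1)\log T$. Appendix A gives the proof. ∎

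This gives Theorem 4.1 of [1] with $L_1(\rho)=2K^2$ and with $3\delta$ in place of $6\delta$. That theorem writes the leading factor as $1+c(\epsilon)$, where $c(\epsilon)\to0$, and (9) covers every positive choice of $c(\epsilon)$. (The formula for $c(\epsilon)$ is misprinted in that statement. The appendix of [1] gives $1+c(\epsilon)=[(1-\epsilon)^2(1-2\epsilon)-\epsilon^2]^{-1}$.) If the warm-up is shorter than $C\log(3/\delta)$, our $L_2$ may also depend on the laws of the noise and the probes.

The proof uses the following estimation bound, which has the same rate as Theorem 4.2 of [1].

**Theorem 4.2.** *There is a constant $C_2\ge1$ with the following property. For $\delta\in(0,1)$, put $\mathcal E(n)=C_2\sqrt{\log(3n/\delta)/n}$. There is an event $\mathcal G$ of probability at least $1-\delta$ on which, whenever $\mathcal E(N_t)\le1$, the estimate $\theta_t$ exists, equals $\tilde\theta_t$, and satisfies*

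$$\max\Big\{\|\theta_t-\theta^\star\|,\ \|\tilde\lambda_t-\lambda\|,\ \Big|1-\frac{b_1}{\tilde b_{1,t}}\Big|,\ \frac{K^2}{\lambda_{\min}(V_t)}\Big\}\le\mathcal E(N_t).$$

*Outline of Proof.* Each block of $m$ probes adds at least a fixed multiple of the identity to $V_t$ in conditional mean. Azuma's inequality, applied entrywise, controls both the fluctuation of this sum and the noise term in $\theta_t$. Appendix B gives the proof. ∎

## 5 Conclusion

The finite-time regret bound for PIECE follows from one covariance identity, one induction and one potential inequality. Bounded noise enters through the deterministic state bounds and Hoeffding's inequality. An argument retaining the sharp constant for unbounded noise would have to replace both.

## A Regret Analysis (Proof of Theorem 4.1)

### A.1 The burn-in time

Fix $\delta$, and let $\alpha\in\{2^{-4},2^{-5},\dots\}$. Let $N^\star\ge H$ be the least integer such that, for all $n\ge N^\star$,

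$$\mathcal E(n)\le\alpha,\qquad 2\mathcal E(n)\le\kappa(n)\le\frac{B_w}{2K(1+|b_1|)}.\tag{11}$$

The first inequality holds once $n\ge C\alpha^{-2}\log(3/(\alpha\delta))$, and the other two hold once $\log n\ge C\sqrt{\log(3/\delta)}$. Define the deterministic time

$$t^\star=\begin{cases}H_1&\text{if }H_1\ge N^\star,\\ n_{N^\star+1}+H&\text{otherwise.}\end{cases}$$

In both cases $t^\star\ge H_1$, $N_{t^\star}\ge N^\star$, and the $H$ instants ending at $t^\star$ are exploratory.

On $\mathcal G$, Theorem 4.2 thus applies at every $t\ge t^\star$. In particular, $\tau\le t^\star$. Since $P_t^{-1}$ dominates a principal submatrix of $V_t$, we also have on $\mathcal G$

$$P_t^{-1}\succeq(K^2/\alpha)I\qquad\text{for }t\ge t^\star.\tag{12}$$

### A.2 One step of the potential

For $t\ge\tau$, let $Q_t=b_1^2(\lambda_t-\lambda)'P_t^{-1}(\lambda_t-\lambda)$. For $t>\tau$, define the $\mathcal F_t$-measurable quantities

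$$g_t=b_1(\lambda_{t-1}-\lambda)'\psi_t,\qquad \gamma_t=b_1/\tilde b_{1,t-1},\qquad h_t=\psi_t'P_t\psi_t\in[0,1],$$

$$\mu_t=(1-\gamma_t)x_t-g_t,\qquad \bar r_t=\max\{x_t^2,g_t^2\},\qquad \sigma_t^2=\mathbb E[w_{t+1}^2\mid\mathcal F_t].$$

By (2) and (5), $b_1(\lambda_t-\lambda_{t-1})=P_t\psi_t\nu_t$, where $\nu_t=\mu_t-\gamma_tw_{t+1}$. Expanding $Q_t$ and using $P_t^{-1}=P_{t-1}^{-1}+\psi_t\psi_t'$ gives

$$Q_t-Q_{t-1}=g_t^2+2g_t\nu_t+h_t\nu_t^2=D_t+X_t,\tag{13}$$

where

$$D_t=-g_t^2+2(1-\gamma_t)g_tx_t+h_t\mu_t^2+h_t\gamma_t^2\sigma_t^2,$$

$$X_t=-2\gamma_t(g_t+h_t\mu_t)w_{t+1}+h_t\gamma_t^2(w_{t+1}^2-\sigma_t^2).$$

The remainder satisfies $\mathbb E[X_t\mid\mathcal F_t]=0$ and

$$|X_t|\le k_t:=2B_w|\gamma_t(g_t+h_t\mu_t)|+B_w^2h_t\gamma_t^2.$$

Now work on $\mathcal G$, with $t>t^\star$. Theorem 4.2 and (12) give $|1-\gamma_t|\le\alpha$ and $h_t\le\alpha$. Hence $\gamma_t^2\le1+3\alpha$ and $\mu_t^2\le2\bar r_t$. Lemma C.1 gives $\bar r_t=g_t^2$ for $t\notin\mathcal I$, while (4) gives $\bar r_t\le g_t^2+K^2$ for $t\in\mathcal I$. Therefore

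$$D_t\le-(1-4\alpha)\bar r_t+(1+3\alpha)\sigma^2h_t+K^2\mathbf 1_{\{t\in\mathcal I\}},\qquad k_t^2\le C_3(\bar r_t+\sigma^2h_t).\tag{14}$$

### A.3 Bounding the cumulative regret

Apply Lemma F.1(ii) to $X_t\mathbf 1_{\{t>\max(\tau,t^\star)\}}$, with $\zeta=2\alpha/C_3$ and failure probability $\alpha\delta$. The admissible values of $\alpha$ sum to less than one. Thus, outside one event of probability at most $\delta$, the following holds on $\mathcal G$ for all $\alpha$ and all $T>t^\star$:

$$\sum X_t\le\alpha\sum(\bar r_t+\sigma^2h_t)+\frac{C_3}{2\alpha}\log\frac1{\alpha\delta}.$$

Here and below, unmarked sums run over $t^\star<t<T$. The last term is at most $Ct^\star$, because (11) gives $t^\star\ge N^\star\ge\alpha^{-2}\log(3N^\star/\delta)$. Summing (13), and using (14) and $Q_{T-1}\ge0$, we obtain

$$(1-5\alpha)\sum\bar r_t\le(1+4\alpha)\sigma^2\sum h_t+K^2\sum\mathbf 1_{\{t\in\mathcal I\}}+Q_{t^\star}+Ct^\star.\tag{15}$$

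We bound the first three terms on the right in turn.

*The sum of the $h_t$.* The identity $\det P_{t-1}^{-1}=(1-h_t)\det P_t^{-1}$ and the inequality $h\le-\log(1-h)$ give

$$\sum h_t\le\log\frac{\det P_{T-1}^{-1}}{\det P_{t^\star}^{-1}}\le(p+q-1)\log T.$$

The last step uses $P_{T-1}^{-1}\preceq K^2TI$ and (12).

*The exploratory steps.* Since $\tau\le t^\star$, only episodes with $i\ge2$ and $n_i<T$ contribute. They contain at most $H\sqrt{\log T}$ instants.

*The initial potential.* Let $\Gamma$ be the supremum of $\|\lambda_\tau-\lambda\|$ and of $|1-\gamma_t|$ over $t>\tau$. Then $Q_\tau\le b_1^2K^2\Gamma^2\tau$. Since $h_t\le1$, equation (13) gives

$$Q_t-Q_{t-1}\le(g_t+\nu_t)^2=\big((1-\gamma_t)y_{t+1}-w_{t+1}\big)^2\le K^2(1+\Gamma)^2.$$

Hence $Q_{t^\star}\le C(1+\Gamma)^2t^\star$.

On $\mathcal G$ we have $\gamma_t\to1$, so $\Gamma$ is finite. Choose a nonrandom $\Gamma_\delta$ with $\mathbb P(\mathcal G\cap\{\Gamma>\Gamma_\delta\})\le\delta$. This choice does not involve $\alpha$. If $\mathcal E(H_1)\le1$, Theorem 4.2 allows $\Gamma_\delta=1$, since $\mathcal E$ is decreasing.

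*Completion of the proof.* The three excluded events have total probability at most $3\delta$, and none depends on $\epsilon$. It suffices to treat $\epsilon\le1$. Choose the admissible $\alpha$ with $\epsilon/28<\alpha\le\epsilon/14$. Then

$$\frac{1+4\alpha}{1-5\alpha}\le1+\epsilon,\qquad\frac1{1-5\alpha}\le2.$$

For every $T\ge1$, (4) gives $\mathcal R_T\le K^2(t^\star+1)+\sum\bar r_t$, with an empty sum if $T\le t^\star+1$. Thus (15) yields (9), with

$$L_2(\epsilon,\delta)=C(1+\Gamma_\delta)^2\,t^\star.$$

Finally, (10) implies $H_1\ge N^\star$. In that case $t^\star=H_1$ and $\Gamma_\delta=1$, so $L_2\le CH_1$. ∎

## B Estimation Error (Proof of Theorem 4.2)

Fix $n\ge2m$, and let $\eta_n=\sqrt{\log(3n/\delta)/n}$. Invertibility of $V_\tau$ forces $\tau\ge p+q\ge m$. The set of the first $n$ exploratory instants is determined by $\min\{\tau,n\}\in\{m,\dots,n\}$. It is therefore one of at most $n$ deterministic sets.

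Fix one such set $J$. Every maximal run of consecutive integers in $J$, except possibly the last, has length at least $m$. Hence $J$ contains disjoint blocks $\{s_j+1,\dots,s_j+m\}$, with $s_1<\dots<s_\ell$, where

$$\ell\ge\frac{n-m}{2m}\ge\frac n{4m}.$$

With $\bar\phi_s$ and $\beta$ as in Lemma D.1, consider the sums

$$\sum_{j=1}^\ell\Big(\bar\phi_{s_j}\bar\phi_{s_j}'-\mathbb E[\bar\phi_{s_j}\bar\phi_{s_j}'\mid\mathcal F_{s_j}]\Big)\qquad\text{and}\qquad\sum_{s\in J}\phi_sw_{s+1}.$$

Each entry of either sum is a sum of at most $n$ martingale differences bounded by $2K^2$. By Lemma F.1(i), its magnitude exceeds $C_4n\eta_n$ with probability at most $2(\delta/(3n))^r$, where $r=C_4^2/(8K^4)$.

Let $\mathcal G$ be the event that no entry does so, for any $n$ and $J$. For sufficiently large $C_4$,

$$\mathbb P(\mathcal G^c)\le\sum_{n\ge1}4(p+q)^2\,n\Big(\frac\delta{3n}\Big)^r\le\delta.$$

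On $\mathcal G$, suppose $N_t=n\ge2m$, and let $J$ be the set that actually occurs. Then $\bar\phi_{s_j}=\phi_{s_j+m}$ for every $j$, so Lemma D.1 gives

$$V_t\succeq\sum_{j=1}^\ell\bar\phi_{s_j}\bar\phi_{s_j}'\succeq n\Big(\frac\beta{4m}-(p+q)C_4\eta_n\Big)I.$$

If $C_2$ is large enough, the condition $C_2\eta_n\le1$ ensures both $n\ge2m$ and $\lambda_{\min}(V_t)\ge\beta n/(8m)$. Consequently,

$$\|\theta_t-\theta^\star\|=\Big\|V_t^{-1}\sum_{s\in J}\phi_sw_{s+1}\Big\|\le C\eta_n,\qquad\frac{K^2}{\lambda_{\min}(V_t)}\le\frac Cn\le C\eta_n,$$

where $C$ does not depend on $C_2$.

Enlarge $C_2$ so that $C_2\eta_n\le1$ also implies $\|\theta_t-\theta^\star\|\le|b_1|/2$. Then $\tilde\theta_t=\theta_t$. On this ball, $\tilde\lambda_t$ and $b_1/\tilde b_{1,t}$ are Lipschitz functions of $\theta_t$, with values $\lambda$ and $1$ at $\theta^\star$. A final enlargement of $C_2$ gives all four bounds. ∎

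## C Prediction Error and Regret for $t\notin\mathcal I$

**Lemma C.1.** *On $\mathcal G$, every $t>t^\star$ with $t\notin\mathcal I$ satisfies $u_t=z_t$ and $|x_t|\le|g_t|$.*

*Proof.* For such $t$ we have $N_t=N_{t-1}\ge N^\star$. Theorem 4.2 and (11) give

$$|(\tilde\lambda_{t-1}-\lambda)'\psi_t|\le\tfrac12\kappa(N_t)\|\psi_t\|.\tag{16}$$

In either case of (6), it follows that

$$|z_t-\lambda'\psi_t|\le2\kappa(N_t)K\le\frac{B_w}{1+|b_1|}.\tag{17}$$

Consider a maximal run of exploitation instants beginning at $t_0>t^\star$. Since $\tau\le t^\star$, the time $t_0-1$ is either $t^\star$ or the end of a later episode. The preceding $H$ inputs are therefore probes. Applying (3) with $s=t_0-H+q-1$ and $c=B_w$, and then (4) and (8), we get $\|Y_{t_0}\|\le2MB_w$. Also $\|U_{t_0-1}\|\le(q-1)B_w$.

Let $t$ belong to the run, and suppose inductively that $u_s=z_s$ for $t_0\le s<t$. By (2) and (17), $|y_{s+1}|\le2B_w$ for these $s$. Hence all entries of $Y_{t_0},\dots,Y_t$ have magnitude at most $2MB_w$. For $t_0\le s\le t$, the quantity $f_s:=z_s-\lambda'\psi_s-a'Y_s/b_1$ thus satisfies

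$$|f_s|\le B_w+2MB_w\|a\|_1/|b_1|.$$

By the definition of $\lambda$, we have $U_s=BU_{s-1}+e_1f_s$ for $t_0\le s<t$, and $z_t$ is the first entry of $BU_{t-1}+e_1f_t$. (If $q=1$, simply $z_t=f_t$.) Iterating and using (7),

$$|z_t|\le C_1(q-1)B_w+G\Big(B_w+\frac{2MB_w\|a\|_1}{|b_1|}\Big)\le B_u.$$

Thus $u_t=z_t$, which completes the induction.

It remains to compare $x_t$ with $g_t$. In the first case of (6), $x_t=g_t$. In the second, the triangle inequality and (16) give

$$|g_t|\ge\tfrac12|b_1|\kappa(N_t)\|\psi_t\|\ge|b_1(\tilde\lambda_{t-1}-\lambda)'\psi_t|=|x_t|.\qquad∎$$

## D Excitation from One Block of Probes

For $s\ge0$, let $\bar\phi_s$ be the value that $\phi_{s+m}$ would take if the system were continued from time $s$ with inputs $v_{s+1},\dots,v_{s+m}$ and the same noise values. This vector is $\mathcal F_{s+m}$-measurable. Since (4) holds for all inputs bounded by $B_u$, we have $\|\bar\phi_s\|\le K$.

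**Lemma D.1.** *For every $s\ge0$,*

$$\mathbb E[\bar\phi_s\bar\phi_s'\mid\mathcal F_s]\succeq\beta I,\qquad\beta:=\frac{\min\{c_1,\sigma_e^2\}}{(1+\|\theta^\star\|_1)^2}.$$

*Proof.* Along this continuation, let

$$Z=(y_{s+1},u_{s+1},\dots,y_{s+m},u_{s+m})',\qquad\xi=(w_{s+1},v_{s+1},\dots,w_{s+m},v_{s+m})'.$$

The equations $w_t=y_t-\sum_ia_iy_{t-i}-\sum_jb_ju_{t-j}$ and $v_t=u_t$ say that $\xi=SZ+f$, with $f$ measurable with respect to $\mathcal F_s$. The square matrix $S$ is the identity minus a linear combination of partial shift matrices, with coefficients $a_i$ and $b_j$. Each shift has norm at most one, so $\|S\|\le1+\|\theta^\star\|_1$.

Each entry of $\xi$ has mean zero given $\mathcal F_s$ and the preceding entries. The entries are therefore conditionally uncorrelated, and

$$S\,\mathrm{Cov}(Z\mid\mathcal F_s)\,S'=\mathrm{Cov}(\xi\mid\mathcal F_s)\succeq\min\{c_1,\sigma_e^2\}I.$$

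Hence $S$ is invertible and $\mathrm{Cov}(Z\mid\mathcal F_s)\succeq\beta I$. The claim follows because $\bar\phi_s$ consists of distinct coordinates of $Z$. ∎

## E The Choice of $B_u$ and $H$ in [1]

*Condition (7).* The threshold in [1] is $B_u=(1+M(\Theta))B_w/\delta_1^2$, where $M(\Theta)\ge M$. Inequalities (20) and (21) of [1] imply $\delta_1\le1/(p+q)\le1/2$ and $3G\|a\|_1\delta_1\le|b_1|$. Hence

$$q+\frac{2G\|a\|_1}{|b_1|}\le\frac2{\delta_1}\le\frac1{\delta_1^2},$$

which gives (7).

*Condition (8).* The episode length in equation (11) of [1] is $H=m^\star+j$, for integers satisfying

$$C_1^2\rho^{m^\star}\big(\|Y_0\|+B_u(1+\|b\|_1)\big)\le B_w,\qquad C_1\rho^j\le\frac1{3q}.$$

The first inequality gives $m^\star\ge1$ and

$$C_1\rho^{m^\star}(C_1\|Y_0\|+MB_u)\le\frac{B_w}{1-\rho}\le MB_w.$$

The second gives $j\ge1$ and $\|A^j\|,\|B^j\|<1$. A companion matrix raised to a power smaller than its dimension has a unit vector as its last row. Hence $j\ge\max\{p,q-1\}$. It follows that $H\ge m$ and $H-q+1\ge m^\star$, which gives (8).

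## F Useful Results

We use the following two standard forms of the Azuma–Hoeffding inequality; see [13].

**Lemma F.1.** *Let $(\mathcal F_t)$ be any filtration. Let $X_t$ be $\mathcal F_{t+1}$-measurable, with $|X_t|\le k_t$ for a finite $\mathcal F_t$-measurable $k_t$, and suppose $\mathbb E[X_t\mid\mathcal F_t]=0$.*

*(i) If $k_t\le k$ for a constant $k$, then for all $n\ge1$ and $x>0$,*

$$\mathbb P\Big(\Big|\sum_{t=1}^nX_t\Big|>x\Big)\le2e^{-x^2/(2nk^2)}.$$

*(ii) For $\zeta>0$ and $\delta'\in(0,1)$, with probability at least $1-\delta'$,*

$$\sum_{t=1}^nX_t\le\frac\zeta2\sum_{t=1}^nk_t^2+\frac1\zeta\log\frac1{\delta'}\qquad\text{for all }n.$$

*Proof.* By Hoeffding's lemma, $\exp\big(\sum_{t\le n}(\zeta X_t-\zeta^2k_t^2/2)\big)$ is a nonnegative supermartingale starting at one. By Ville's maximal inequality, the probability that it ever exceeds $1/\delta'$ is at most $\delta'$. This is (ii). Part (i) follows by applying (ii) to $\pm X_t$, with $\zeta=x/(nk^2)$ and $\delta'=e^{-x^2/(2nk^2)}$. ∎
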